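# Distributed Koopman Operator Learning at the Optimal Rate on Every Communication Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that observe different features of one scene can learn a Koopman model by exchanging residuals with their neighbors. Azarbahram, Liu and Incremona proved that such an iteration converges exponentially to some least-squares solution. This paper determines the best possible rate, up to absolute constants, for every connected graph, every condition number and every level of imbalance between the agents' data. We define an explicit quantity $\Theta$ and give a first-order method that computes the minimum-norm Koopman matrix to high accuracy $\varepsilon$ in $O(\Theta\ln(1/\varepsilon))$ communication rounds, for data of any rank. We then prove that every first-order method on the same graph needs this many rounds. The bound is never larger in order than the known bounds based on the spectral gap or the diameter. On some graphs it is smaller than all of them by a power of the number of agents.

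## I. Introduction

Robots that move among people and vehicles depend on forecasts, and the measurements behind those forecasts are often spread over many sensors. Extended dynamic mode decomposition (EDMD) [2] builds a linear predictor from such measurements by least squares. When the sensors keep their own data, the time needed to refresh the predictor is governed by communication.

An early distributed Koopman method used alternating minimization [3]. Azarbahram, Liu and Incremona [1] considered $p$ agents that each hold some rows of the lifted data. Their main theorem states that, on a connected undirected graph and for a small enough step size, a residual-exchange iteration converges exponentially to an optimal solution. It does not identify that solution or say how fast the problem can be solved.

Faster methods follow from decentralized optimization. Let $\kappa$ be the condition number of the global Gram matrix, and let $h\in[1,p]$ be the ratio of the largest local Gram norm to the norm of their average. Let $\chi$ be the condition number of the Laplacian and $D$ the diameter. The orders below count rounds per constant reduction of the error.

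| Method | Rounds | Known to be optimal for |
|---|---|---|
| Iteration of [1] | at least $h\kappa$ in the worst case | – |
| Coupled constraints [4], [5] (consistent equations) | $\sqrt{h\kappa\chi}$ | the worst graph with given $\chi$ and $h\kappa$ |
| Multi-consensus [7] (nonsingular Gram matrix) | $\sqrt{\kappa\chi}\ln(h\kappa)$ | the worst graph, up to the logarithm |
| Acceleration on a spanning tree [6] | $D\sqrt\kappa$ | $h$ of order $p$ |
| **This paper** | $\Theta$, defined in (4) | **every graph, every $\kappa$, every $h$** |

The closest earlier work is [4], whose model of computation we follow. Lower bounds involving the global condition number in consensus optimization are studied in [8].

We show that neither $\chi$ nor $D$ is the right measure of a network. The optimal rate depends on how many hops are needed to approximate averaging, and on how far a small group of agents can lie from a majority. Theorem 1 attains this rate and converges to the minimum-norm solution. Theorem 2 is the matching lower bound.

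Several ingredients are borrowed. Chebyshev acceleration on networks appears in [6], and splitting a chain quadratic among agents appears in [6], [9]. Lemma 1 is an auxiliary-space argument in the sense of [10]. Approximation of averaging by local matrices is studied in coarse geometry [11], and our second network quantity is related to the spread constant [12]. The duality in Lemma 2 is in the spirit of factorization-norm bounds [13].

Section II formulates the problem, Section III proves the two theorems, Section IV evaluates the rate on specific networks, and Section V concludes.

*Notations and definitions.* The graph $G$ is undirected and connected, with $p\ge2$ nodes, Laplacian $L$ and hop distance $d$. We put $J=\mathbf 1\mathbf 1^\top/p$. A $p\times p$ matrix $P$ is *$r$-local* if $P_{ij}=0$ whenever $d(i,j)>r$. Such a matrix acts blockwise on $p$-tuples of vectors and can be applied in $r$ rounds. The Euclidean and spectral norms are written $\|\cdot\|$, and $\dagger$ denotes the pseudoinverse. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

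## II. Preliminaries and Problem Statement

### A. Koopman operator preliminaries

Let $X,Y\in\mathbb R^{n\times N}$ contain $N$ lifted states and their successors. Agent $i$ owns the row blocks $X_i,Y_i\in\mathbb R^{n_i\times N}$. Set
$$A_i=X_i^\top X_i,\qquad A=\sum_iA_i,\qquad \boldsymbol X=\operatorname{diag}(X_i),\qquad \boldsymbol Y=\operatorname{diag}(Y_i).$$
The EDMD matrix is the minimum-norm minimizer of $\|Y-KX\|_F$, namely
$$K^*=YX^\dagger=YA^\dagger X^\top .$$
Agent $i$ must compute its block of $n_i$ columns.

Fix $\kappa\ge2$ and $1\le h\le p$. The data are *admissible* if
$$\text{the nonzero eigenvalues of }A\text{ lie in }[1/\kappa,1],\qquad \|A_i\|\le h/p\ \text{ for all }i. \tag{1}$$
The upper bound $1$ is a normalization. The dimensions and $Y$ are arbitrary, and $KX=Y$ need not be solvable.

### B. The residual iteration

In stacked form, the iteration of [1] starts from $K=0$, $S=-\boldsymbol Y$ and reads
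$$K^+=K-\alpha S\boldsymbol X^\top,\qquad S^+=S\big(I-\alpha(\boldsymbol X^\top\boldsymbol X+L\otimes I_N)\big).$$
Its limit can differ from $K^*$. For two adjacent agents with $X=(1,1)^\top$ and $Y=(1,0)^\top$, the first row tends to $(2/3,1/3)$, whereas that of $K^*$ is $(1/2,1/2)$.

It can also be slow. Suppose the bounds in (1) are attained. Then $\boldsymbol X^\top\boldsymbol X+L\otimes I_N$ has an eigenvalue of at least $h/p$. Testing it on consensus vectors shows that it also has a nonzero eigenvalue of at most $1/(\kappa p)$. The contraction factor in [1] is therefore at least $(h\kappa-1)/(h\kappa+1)$ for every $\alpha$.

### C. Problem statement

In a *first-order method*, each agent holds vectors in $\mathbb R^N$, initially the rows of $Y_i$. Between rounds it may form linear combinations and multiply by $A_i$, any number of times. In a round it may send any of its vectors to its neighbors. Every row of its output has the form $(X_iv)^\top$, where $v$ is a vector it holds. As in the lower bounds of [4], [6], the message size is unrestricted. This class contains the methods in the table, started from zero.

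Let $t_G(\varepsilon)$ be the least number of rounds in which some first-order method guarantees
$$\|K-K^*\|_F\le\varepsilon\|K^*\|_F$$
for all admissible data. The problem is to determine $t_G(\varepsilon)$.

## III. Main Results

Let $R$ be the least integer for which some symmetric $R$-local matrix $P_0$ satisfies
$$\|P_0-J\|\le\frac1{8\sqrt h}. \tag{2}$$
Let $s$ be the least positive number such that
$$\frac hp\sum_{i\in W}\Big(\cosh\frac{d(i,U)}s-1\Big)\le\frac1\kappa
\quad\text{for all node sets with } |U|\ge\frac p2,\ |W|\le\frac ph. \tag{3}$$
The quantity that governs the rate is
$$\boxed{\ \Theta=R\sqrt\kappa+s.\ } \tag{4}$$

We record two facts. First, $R\ge1$. Indeed, $J-I/p$ has zero diagonal, trace norm $2(1-1/p)$ and inner product $1-1/p$ with $J$, so every diagonal matrix is at distance at least $1/2$ from $J$.

Second, one of two nodes at distance $D$ is at distance at least $D/2$ from at least half of all nodes. Taking this node as $W$ in (3) gives
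$$D\le2s\ln(2p+2). \tag{5}$$

### A. Distributed Koopman learning in $O(\Theta)$ rounds per digit

The method is a preconditioned residual iteration. Most agents take part in the preconditioner through the matrix in (2). A small remainder is attached to them by weighted paths, and the most remote agents enter only through delayed corrections.

**Core and partners.** Put $\delta=1/(7\sqrt h)$. By (2), the largest eigenvalue $\lambda_1$ of $P_0$ is at least $1-1/(8\sqrt h)$. The matrix $P=P_0/\lambda_1$ thus has the simple eigenvalue $1$, and its other eigenvalues have modulus at most $\delta$.

Let $Pa=a$ with $\|a\|^2=p$ and $a^\top\mathbf 1\ge0$. From $\lambda_1(I-J)a=(I-J)(P_0-J)a$ we get $\|(I-J)a\|\le\delta\sqrt p$, and hence $\|a-\mathbf 1\|^2\le2p\delta^2$. Therefore
$$\mathcal T=\{i:a_i<1/2\}\quad\text{satisfies}\quad|\mathcal T|\le 8p\delta^2\le \frac p{4h}.$$

The agents of $\mathcal T$ choose partners one after another. Agent $i$ takes a nearest agent $\varphi(i)\notin\mathcal T$ that has not yet been chosen. Set $\varphi(i)=i$ for $i\notin\mathcal T$, and put $d_i=d(i,\varphi(i))$.

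The set $U$ of unchosen agents outside $\mathcal T$ has size at least $p/2$, and $d_i\le d(i,U)$. So (3) gives
$$\frac hp\sum_{i\in\mathcal T}\Big(\cosh\frac{d_i}s-1\Big)\le\frac1\kappa. \tag{6}$$
Define the level of agent $i$ by $j_i=\lfloor d_i/(4\Theta)\rfloor$, and call the agent *near* if $j_i=0$. Since $\cosh(4j)-1\ge2\cdot4^j$ for $j\ge1$,
$$\frac hp\sum_{i:\,j_i\ge1}4^{j_i}\le\frac1{2\kappa}. \tag{7}$$

Let $\mathcal T_0$ be the set of near agents in $\mathcal T$. Put $r=\lceil\Theta/\sqrt\kappa\rceil\ge R$, and put $\ell_i=\lceil d_i/r\rceil$ for $i\in\mathcal T_0$. By (6), $(h/p)\sum_i d_i^2\le2s^2/\kappa\le2r^2$. It follows that
$$1\le\ell_i\le5\sqrt\kappa,\qquad \frac hp\sum_{i\in\mathcal T_0}\ell_i^2\le5. \tag{8}$$

**An auxiliary operator.** Every agent $l$ stores a vector $u_l\in\mathbb R^N$. For each $i\in\mathcal T_0$, vectors $x_{i,0},\dots,x_{i,\ell_i}$ are stored along a shortest path from $\varphi(i)$ to $i$. The first is at $\varphi(i)$, the last is at $i$, and consecutive ones are at most $r$ hops apart. On the states $v=(u,x)$ we use the inner product with norm
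$$|v|^2=\frac1p\|u\|^2+\frac hp\sum_{i\in\mathcal T_0}\ell_i\sum_{k=0}^{\ell_i}\|x_{i,k}\|^2 .$$
Adjoints with respect to it are marked by $*$. Define
$$m(v)=\frac1p\sum_la_lu_l,\qquad
z_i(v)=\begin{cases}(Pu)_i/a_i,&i\notin\mathcal T,\\ x_{i,\ell_i},&i\in\mathcal T_0,\end{cases}$$
and
$$\mathcal E(v)=\frac1p\|(I-P)u\|^2+\frac hp\sum_{i\in\mathcal T_0}\Big(\|x_{i,0}-z_{\varphi(i)}\|^2+\ell_i\sum_{k=1}^{\ell_i}\|x_{i,k}-x_{i,k-1}\|^2\Big).$$
Let $H$ be the self-adjoint operator with
$$\langle Hv,v\rangle=\mathcal E(v)+\sum_{i\text{ near}}z_i^\top A_iz_i .$$
Applying $H$ requires a bounded number of products with $P$, exchanges along the path segments, and one product with each near $A_i$. It therefore takes $O(r)$ rounds.

**Lemma 1.** *Suppose the data are admissible and $A$ is nonsingular. Then*
$$\frac c\kappa I\preceq H\preceq CI,\qquad A^{-1}\preceq mH^{-1}m^*\preceq44A^{-1}.$$

*Proof.* Fix $v$, and write $\xi=m(v)$ and $u^\perp=u-a\otimes\xi$. The spectrum of $P$ gives $\|u^\perp\|^2/p\le2\mathcal E$. For $i\notin\mathcal T$ we have $z_i-\xi=(Pu^\perp)_i/a_i$, so
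$$\frac hp\sum_{i\notin\mathcal T}\|z_i-\xi\|^2\le\frac{4h\delta^2}p\|u^\perp\|^2\le\frac1p\|u^\perp\|^2\le2\mathcal E. \tag{9}$$
Apply Cauchy–Schwarz along each path, and use (9) and the injectivity of $\varphi$ on $\mathcal T$. This gives
$$\frac hp\sum_{i\in\mathcal T_0}\max_k\|x_{i,k}-\xi\|^2\le9\mathcal E. \tag{10}$$
By (7), the matrices $A_i$ of the agents that are not near sum to at most $A/2$. Hence
$$\xi^\top A\xi\le2\sum_{i\text{ near}}\xi^\top A_i\xi\le4\sum_{i\text{ near}}z_i^\top A_iz_i+44\mathcal E\le44\langle Hv,v\rangle. \tag{11}$$

Let $v_\xi$ be the state with $u=a\otimes\xi$ and all $x_{i,k}=\xi$. By (8), (10) and (11),
$$|v_\xi|^2\le11\|\xi\|^2\le C\kappa\langle Hv,v\rangle,\qquad |v-v_\xi|^2\le(2+450\kappa)\mathcal E .$$
Thus $H\succeq(c/\kappa)I$.

For the upper bound, note that $\|\xi\|\le|v|$ and $\|u^\perp\|^2/p\le|v|^2$. The first two inequalities of (9) then give
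$$\sum_{i\notin\mathcal T}z_i^\top A_iz_i\le4|v|^2,\qquad \frac hp\sum_{i\in\mathcal T_0}\|z_{\varphi(i)}\|^2\le3|v|^2 .$$
All remaining terms of $\langle Hv,v\rangle$ are at most $C|v|^2$ by the definition of the norm.

Finally, $m(v_\xi)=\xi$ and $\langle Hv_\xi,v_\xi\rangle\le\xi^\top A\xi$. Together with (11), this shows that
$$\xi^\top(mH^{-1}m^*)^{-1}\xi=\min_{m(v)=\xi}\langle Hv,v\rangle$$
lies between $\xi^\top A\xi/44$ and $\xi^\top A\xi$. ∎

A shifted Chebyshev polynomial provides a polynomial $\pi$ of degree $O(\sqrt\kappa)$ with $|1-\lambda\pi(\lambda)|\le1/2$ on the spectral interval of Lemma 1. Applying $\pi(H)$ takes $O(r\sqrt\kappa)=O(\Theta)$ rounds. With $Q=m\pi(H)m^*$, the lemma gives
$$\tfrac12A^{-1}\preceq Q\preceq66A^{-1},\qquad 0\prec\pi(H)\preceq C\kappa I. \tag{12}$$

**Delayed corrections.** Using $Q$ exactly requires the map $\Psi v=\mathbf 1\otimes m(v)$, which involves the whole network and may cost of order $D$ rounds. We expand it into terms of increasing range.

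Put $b=\lceil\sqrt\kappa\rceil$ and $\Psi_{-1}=0$. For $j\ge0$ define
$$(\Psi_jv)_i=\begin{cases}(P^{b(j+1)}u)_{\varphi(i)}/a_{\varphi(i)},&j_i\le j,\\0,&j_i>j.\end{cases}$$
Both $\Psi_j$ and $\Psi_j^*$ can be applied in $O((j+1)\Theta)$ rounds. With a formal variable $w$, set
$$\Psi(w)=\sum_{j\ge0}w^j(\Psi_j-\Psi_{j-1}),\qquad \Psi^\sharp(w)=\sum_{j\ge0}w^j(\Psi_j-\Psi_{j-1})^* .$$

**Algorithm 1.** The input is an integer $q_{\max}\ge1$. Put $j_{\max}=C_0q_{\max}$, where the absolute integer $C_0$ is fixed in the proof below. For each row $\boldsymbol y^\top$ of $\boldsymbol Y$, in parallel:

1. Start from $k_0(w)=0$.
2. For $q<q_{\max}$, compute the coefficients of degree at most $j_{\max}$ in
$$k_{q+1}(w)=k_q(w)-\tfrac1{66}\boldsymbol X\,\Psi(w)\pi(H)\Psi^\sharp(w)\big(\boldsymbol X^\top k_q(w)-\boldsymbol y\big). \tag{13}$$
Each coefficient is computed as soon as its inputs have arrived.
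3. Output the sum of these coefficients of $k_{q_{\max}}(w)$ as the corresponding row of $K$.

This is a first-order method, and its scalar coefficients do not depend on the data beyond $\kappa$ and $h$.

**Theorem 1.** *On every connected graph and for all admissible data, Algorithm 1 uses at most $C\Theta q_{\max}$ rounds and returns $K$ with*
$$\|K-K^*\|_F\le2\sqrt{\kappa p}\;e^{-q_{\max}/132}\,\|K^*\|_F .$$
*In particular, $t_G(\varepsilon)\le C\Theta\ln(\kappa p/\varepsilon)$ for $0<\varepsilon<1$.*

*Proof.* All operations preserve the splitting $\mathbb R^N=\operatorname{range}A\oplus\ker A$, and every $X_i$ vanishes on $\ker A$. We may therefore project the rows of $Y$ onto $\operatorname{range}A$ and assume that $A$ is nonsingular.

Fix one row $y^\top$ of $Y$. The only nonzero block of $\boldsymbol y$ is $y$. The target is $k^*=XA^{-1}y$, and $\|y\|=\|X^\top k^*\|\le\|k^*\|$.

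*Rounds.* The coefficient of $w^j$ in $\Psi(w)\pi(H)\Psi^\sharp(w)$ can be applied in $C(j+1)\Theta$ rounds. By induction on $q$, the coefficient of $w^j$ in $k_q$ is available by round $C(q+j)\Theta$. This proves the round count.

*The series at $w=1$.* Write
$$(\Psi_jv)_i=\mathbf 1_{\{j_i\le j\}}\,m(v)+(E_jv)_i .$$
Each agent has at most two preimages under $\varphi$, and $a_{\varphi(i)}\ge1/2$. Hence $\|E_j\|\le\sqrt{8p}\,\delta^{b(j+1)}$. The series for $\Psi(w)$ thus converges in a disc of radius greater than $2$, and
$$(\Psi(w)v)_i=w^{j_i}m(v)+(E(w)v)_i,\qquad \|E(w)\|\le C\sqrt p\,\delta^b\quad(|w|\le2), \tag{14}$$
with $E(1)=0$. At $w=1$, recursion (13) becomes
$$k_{q+1}=k_q-\tfrac1{66}XQ(X^\top k_q-y). \tag{15}$$
The iterates and $k^*$ lie in $\operatorname{range}X$. On this space, $XQX^\top$ has spectrum in $[1/2,66]$ by (12). Therefore
$$\|k_q(1)-k^*\|\le e^{-q/132}\|k^*\|.$$

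*The series on $|w|=2$.* Let $X(w)$ be the matrix with row blocks $w^{j_i}X_i$. By (7),
$$X(w)^*X(w)=\sum_i4^{j_i}A_i\preceq2A .$$
Also $\|\boldsymbol X\|\le\sqrt{h/p}$ and $\sqrt h\,\delta^b\le7^{-b}\le\kappa^{-1/2}$. Combining these facts with (12) and (14) gives
$$\|\boldsymbol X\Psi(w)\pi(H)^{1/2}\|\le\|X(w)Q^{1/2}\|+C\sqrt h\,\delta^b\sqrt\kappa\le C .$$
Moreover, $\|\Psi(w)\|\le C\sqrt p$ by (7) and (14). Since $\Psi^\sharp(w)=\Psi(\bar w)^*$, recursion (13) implies
$$\|k_{q+1}(w)\|\le C\|k_q(w)\|+C\sqrt{\kappa p}\,\|k^*\| .$$
Thus $\|k_q(w)\|\le C_1^q\sqrt{\kappa p}\,\|k^*\|$ for an absolute constant $C_1$.

By Cauchy's estimate, the coefficients of $k_q$ of degree greater than $j_{\max}$ have total norm at most
$$2^{-j_{\max}}C_1^q\sqrt{\kappa p}\,\|k^*\| .$$
Choose $C_0$ with $2^{C_0}\ge eC_1$. At $q=q_{\max}$, the truncation error is then at most $e^{-q_{\max}}\sqrt{\kappa p}\,\|k^*\|$. Add the error of (15) and sum the squares over the rows. ∎

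**Remark 1.** The design is made once from the graph. Condition (2) is a semidefinite feasibility problem. The maximization implicit in (3) need not be carried out, since the proof uses only (6).

The expansion in $w$ serves only to avoid a term $D$ in the rate. Running (15) directly, with sums on a spanning tree, takes $O((\Theta+D)\ln(1/\varepsilon))$ rounds and $O(\sqrt\kappa\ln(1/\varepsilon))$ products with each $A_i$.

### B. Optimality on every graph

Two lemmas prepare the lower bound. The first turns the minimality of $R$ into vectors from which hard data can be built.

**Lemma 2.** *There are matrices $F,\tilde F$ of equal size, with columns $f_i,\tilde f_i$ for $1\le i\le p$, and unit vectors $\zeta,\psi_0$ such that:*

1. *$\tilde f_i^\top f_l=0$ whenever $d(i,l)<R$;*
2. *$\|F\|^2,\|\tilde F\|^2\le3$ and $\|f_i\|^2,\|\tilde f_i\|^2\le2^{12}h/p$;*
3. *$F\zeta=\tilde F\zeta=\psi_0$ and $F^\top\psi_0=\tilde F^\top\psi_0=\zeta$.*

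*Proof.* The distance from $J$ to the symmetric $(R-1)$-local matrices exceeds $1/(8\sqrt h)$. By duality of the spectral and trace norms, there is a symmetric matrix $Z_0$ that vanishes on all pairs with $d(i,l)<R$ and satisfies
$$\operatorname{tr}|Z_0|\le1,\qquad \mathbf 1^\top Z_0\mathbf 1>\frac p{8\sqrt h}.$$
Here $|Z_0|=(Z_0^2)^{1/2}$.

Put $\omega_i=(1/p+|Z_0|_{ii})^{1/2}$, $\Omega=\operatorname{diag}(\omega_i)$ and $\eta=16\sqrt h$. Since $\|\omega\|^2\le2$, testing on $\omega$ shows that
$$\tau:=\|\Omega^{-1}Z_0\Omega^{-1}\|>p/\eta .$$
Choose the sign in $Z=\pm\tau^{-1}\Omega^{-1}Z_0\Omega^{-1}$ so that $Z\zeta=\zeta$ for a unit vector $\zeta$. Then $\|Z\|=1$ and $Z=V^\top\Sigma V$, where
$$V=\tau^{-1/2}|Z_0|^{1/2}\Omega^{-1},\qquad \Sigma=\pm\operatorname{sign}(Z_0).$$
The columns of $V$ have squared norm at most $\eta/p$, so $\|V\|^2\le\eta$. Consequently the columns of $Z$ have norm at most $\eta/\sqrt p$, and $|\zeta_i|\le\eta/\sqrt p$.

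Let $\Pi$ be the spectral projector of $V^\top V$ for eigenvalues greater than $1$, and let $\Pi'=I-\Pi$. Define
$$F_0=\begin{bmatrix}Z\\ \Pi\\ \Sigma V\Pi'\end{bmatrix},\qquad
\tilde F_0=\begin{bmatrix}\Pi\\ Z\Pi'\\ V\Pi'\end{bmatrix}.$$
Then $\tilde F_0^\top F_0=\Pi Z+\Pi'Z\Pi+\Pi'Z\Pi'=Z$, and every block has norm at most $1$.

Both $\Pi$ and $\Pi'V^\top V\Pi'$ are dominated by $V^\top V$. The columns of $\Pi$ and $V\Pi'$ therefore have squared norm at most $\eta/p$. Those of $Z\Pi'=V^\top\Sigma V\Pi'$ have squared norm at most $\eta^2/p$. Hence the columns of $F_0$ and $\tilde F_0$ have squared norm at most $3\eta^2/p$.

Finally set
$$F=\begin{bmatrix}\zeta^\top\\F_0(I-\zeta\zeta^\top)\end{bmatrix},\qquad
\tilde F=\begin{bmatrix}\zeta^\top\\ \tilde F_0(I-\zeta\zeta^\top)\end{bmatrix},$$
and let $\psi_0$ be the first coordinate vector. Since $Z\zeta=\zeta$, we still have $\tilde F^\top F=Z$, which gives item 1. The squared operator norms are at most $3$, and the squared column norms are at most $13\eta^2/p\le2^{12}h/p$. Item 3 holds by construction. ∎

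Both families of hard data have the following form. The space $\mathbb R^N$ consists of $\nu$ blocks of a fixed size, where $\nu$ is large. Each $X_i$ contains the rows of $(\kappa p)^{-1/2}I_N$, together with further rows called *links*. The data are admissible provided the Gram matrix of the links has norm at most $h/(2p)$ at each agent and at most $1/2$ in total.

**Lemma 3.** *Consider admissible data of this form in which $A$ couples only blocks at most $b_0$ apart. Suppose that $\psi=(e^{-\lambda j}\psi_0)_{j\le\nu}$ satisfies $(A\psi)_j=0$ for $b_0<j\le\nu-b_0$. Let $y$ agree with $A\psi$ on the first $b_0$ blocks and vanish elsewhere, and let $y^\top$ be the only nonzero row of $Y$.*

*Suppose all vectors that can be formed in $t$ rounds are supported on the first $j_t$ blocks. Assume that $b_0$, $j_t$, $\lambda>0$ and $\psi_0\ne0$ do not depend on $\nu$. Then, for large $\nu$, every first-order method has relative error at least $e^{-\lambda j_t}/(2\sqrt\kappa)$ after $t$ rounds.*

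*Proof.* Let $z=A^{-1}y$. The vector $A\psi-y$ depends only on the last $2b_0$ blocks of $\psi$. Since $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$, we have $\|z-\psi\|\to0$ as $\nu\to\infty$.

The nonzero row of $K^*$ is $(Xz)^\top$, so $\|K^*\|_F\le\|z\|$. Agent $i$ outputs $X_iv_i$ for this row, with $v_i$ supported on the first $j_t$ blocks. The identity rows alone give
$$\|K-K^*\|_F^2\ge\frac1{\kappa p}\sum_i\|v_i-z\|^2\ge\frac1\kappa\sum_{j>j_t}\|z_j\|^2 .$$
The ratio of the last sum to $\|z\|^2$ tends to $e^{-2\lambda j_t}$. ∎

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every connected graph, every $\kappa\ge2$, every $1\le h\le p$ and every $\varepsilon\le(\kappa p)^{-C}$,*
$$c\,\Theta\ln\frac1\varepsilon\ \le\ t_G(\varepsilon)\ \le\ C\,\Theta\ln\frac1\varepsilon .$$

*Proof.* The upper bound follows from Theorem 1. We prove the lower bound separately for the two terms of $\Theta$.

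In each case we exhibit subspaces $V_i(t)$ with three properties:

- $y\in V_i(0)$;
- $V_l(t)\subseteq V_i(t+1)$ whenever $d(i,l)\le1$;
- each link of agent $i$ either belongs to $V_i(t)$ or is orthogonal to it.

The last property makes $V_i(t)$ invariant under $A_i$. By induction, $V_i(t)$ contains everything that agent $i$ can hold after $t$ rounds.

*The term $R\sqrt\kappa$.* Take the vectors of Lemma 2, and let a superscript $(j)$ denote placement in block $j$. Give agent $i$ the links
$$2^{-7}\big(\tilde f_i^{(j)}-f_i^{(j+1)}\big),\qquad1\le j<\nu .$$
They are mutually orthogonal because $\tilde f_i^\top f_i=0$, and each has squared norm at most $h/(2p)$. Their total Gram matrix has norm at most $12\cdot2^{-14}$, since
$$\sum_j\|\tilde F^\top z_j-F^\top z_{j+1}\|^2\le12\|z\|^2 .$$
The data are therefore admissible.

By item 3 of Lemma 2, $A$ maps $(\xi_j\psi_0)_j$ to a vector whose interior blocks are
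$$\big(\kappa^{-1}\xi_j+2^{-14}(2\xi_j-\xi_{j-1}-\xi_{j+1})\big)\psi_0 .$$
These vanish for $\xi_j=e^{-\lambda j}$ when $2^{-13}(\cosh\lambda-1)=1/\kappa$. This gives $\lambda\le128/\sqrt\kappa$, and we may take $b_0=1$.

Write $t=qR+t'$ with $0\le t'<R$. Let $V_i(t)$ consist of the vectors that are arbitrary in the first $q+1$ blocks, lie in $\operatorname{span}\{f_l:d(i,l)\le t'\}$ in block $q+2$, and vanish afterwards. The first two properties are immediate. The links of agent $i$ with $j\le q+1$ belong to $V_i(t)$. The others are orthogonal to it, by item 1 of Lemma 2 when $j=q+2$ and by their support otherwise.

Thus $j_t\le t/R+2$, and Lemma 3 yields
$$t_G(\varepsilon)\ge\frac{R\sqrt\kappa}{128}\ln\frac1{2\sqrt\kappa\,\varepsilon}-2R. \tag{16}$$

*The term $s$.* Choose $U,W$ that attain equality in (3). We may assume they are disjoint, since the nodes of $U$ contribute nothing to the sum. Put $D_i=d(i,U)$ and
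$$\gamma_i=\begin{cases}1/(8p),&i\in U,\\ h/(8p),&i\in W,\\0,&\text{otherwise,}\end{cases}\qquad \gamma=\sum_i\gamma_i\le\frac14 .$$
Let block $j$ have the orthonormal basis $e_j,e_j'$. Give agent $i$ the links
$$\sqrt{\gamma_i}\,(e_j-e'_{j+D_i}),\qquad 1\le j\le\nu-D_i .$$
Their Gram matrix has norm $2\gamma_i\le h/(4p)$ at agent $i$, and norm at most $2\gamma\le1/2$ in total. The data are again admissible.

Set $M(\lambda)=\sum_i\gamma_ie^{\lambda D_i}$. With $b_0=D$, the interior equations of Lemma 3 are
$$\begin{bmatrix}\gamma+1/\kappa&-M(-\lambda)\\-M(\lambda)&\gamma+1/\kappa\end{bmatrix}\psi_0=0 .$$
They have a nonzero solution when
$$M(\lambda)M(-\lambda)-\gamma^2=2\gamma/\kappa+1/\kappa^2 .$$
The right side lies in $(0,1/\kappa]$. The left side vanishes at $\lambda=0$ and equals
$$\sum_{i,l}\gamma_i\gamma_l\big(\cosh\lambda(D_i-D_l)-1\big)\ \ge\ \frac1{64}\cdot\frac hp\sum_{i\in W}(\cosh\lambda D_i-1).$$
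Since $\cosh8x-1\ge64(\cosh x-1)$, the left side is at least $1/\kappa$ at $\lambda=8/s$. A solution $\lambda\in(0,8/s]$ therefore exists.

Let $V_i(t)$ be spanned by the $e_j$ with $j+D_i\le t+2D$ and the $e'_j$ with $j\le t+2D$. The three properties hold because $D_i\le D$ and $|D_i-D_l|\le d(i,l)$. Thus $j_t\le t+2D$, and Lemma 3 yields
$$t_G(\varepsilon)\ge\frac s8\ln\frac1{2\sqrt\kappa\,\varepsilon}-2D. \tag{17}$$

By (5), for $\varepsilon\le(\kappa p)^{-C}$ the right sides of (16) and (17) are at least $cR\sqrt\kappa\ln(1/\varepsilon)$ and $cs\ln(1/\varepsilon)$, respectively. Averaging the two bounds completes the proof. ∎

**Remark 2.** The lower bound concerns first-order methods and the matrix $K^*$. It does not apply to methods that transmit $X_i$ or $A_i$ itself, such as flooding or the averaging of Gram matrices in [14]. Nor does it apply to the easier task of finding an arbitrary minimizer. The hard data consist of separate snapshot pairs, not of a single trajectory. Theorem 1 places no such condition on the snapshots.

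## IV. Case-Study

### A. Comparison with other distributed methods

**Proposition 1.** *Suppose a symmetric $r$-local matrix $P$ satisfies $P\mathbf 1=\mathbf 1$ and $\|P-J\|\le1/(8\sqrt h)$. Then $\Theta\le2r\sqrt\kappa$.*

*Proof.* Clearly $R\le r$. Fix $U$ with $|U|\ge p/2$, and let $W_j=\{i:d(i,U)>jr\}$ for $j\ge1$. The block of $P^j$ indexed by $U\times W_j$ is zero, so
$$\frac{\sqrt{|U||W_j|}}p\le\|P^j-J\|\le(8\sqrt h)^{-j}.$$
Hence $h|W_j|/p\le2\cdot64^{-j}$. With $r\sqrt\kappa$ in place of $s$, the left side of (3) is at most
$$\frac1\kappa\Big(\cosh1-1+2\sum_{j\ge1}64^{-j}\big(\cosh(j+1)-1\big)\Big)<\frac1\kappa .$$
Thus $s\le r\sqrt\kappa$. ∎

Take $P=J$, or take the degree-$r$ Chebyshev polynomial in $L$, whose error is at most $2e^{-2r/\sqrt\chi}$. The proposition gives
$$\Theta\le C\sqrt\kappa\,\min\{D,\sqrt\chi\ln(2h)\}.$$
So $\Theta$ never exceeds, in order, the three accelerated bounds in the table.

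In general, Algorithm 1 sends several matrices over a link in one round. If the matrix $P$ of Proposition 1 is a polynomial of degree $r$ in $L$, then $a=\mathbf 1$ and $\mathcal T$ is empty. In that case (15) needs only one $n\times N$ matrix per link and round, as in [1], and takes $O((r\sqrt\kappa+D)\ln(1/\varepsilon))$ rounds.

### B. Specific networks

Let $\sigma^2$ be the maximum of $(h/p)\sum_{i\in W}d(i,U)^2$ over the sets in (3). We have $\cosh x-1\ge x^2/2$ for all $x$, and $\cosh x-1\le x^2$ on $[0,1]$. Therefore
$$\sigma\sqrt{\kappa/2}\le s\le\max\{\sigma\sqrt\kappa,D\}. \tag{18}$$

**Ring.** This is the topology simulated in [1]. Let $U$ be half of the ring and let $W$ consist of the $\lfloor p/h\rfloor$ nodes farthest from it. Then $\sigma\ge cp$, so $\Theta\asymp p\sqrt\kappa$ for every $h$.

**Hypercube.** Here $D=\chi=\log_2p$, and the Laplacian eigenvalues are $0,2,\dots,2D$. For $0<\rho<1/3$, there is a polynomial of degree $O(\sqrt{D\ln(1/\rho)})$ that equals $1$ at $0$ and has modulus at most $\rho$ at $1,\dots,D$ [15]. Evaluating it at $L/2$ gives
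$$\Theta=O\big(\sqrt{\kappa\,\ln p\,\ln(2h)}\big).$$

**A dense team with a relay chain.** Attach a path of $\ell=\lfloor p^{1/3}\rfloor$ nodes to a clique on the other nodes. Let $h$ be bounded and $\kappa\ge\ell^2$.

Zeroing the rows and columns of $J$ indexed by the path gives a $1$-local matrix with error at most $2\sqrt{\ell/p}$. Hence $R=1$ for large $p$. Every majority contains a clique node, so
$$\sigma^2\le1+h\ell(\ell+1)^2/p=O(1).$$
By (18), $\Theta\asymp\sqrt\kappa$.

On the other hand, $D=\ell+1$. For every choice of edge weights we also have $\sqrt\chi\ge cD/\ln p$, because a matrix at distance less than $1/p$ from $J$ has no zero entry. All three accelerated bounds in the table thus exceed the optimal rate by a factor of at least $cp^{1/3}/\ln p$.

## V. Conclusion

The minimum-norm Koopman matrix can be learned to high accuracy in $\asymp(R\sqrt\kappa+s)\ln(1/\varepsilon)$ rounds, and no first-order method does better in order. This holds on each connected graph separately and for all values of the conditioning and imbalance parameters. It strengthens the convergence theorem of [1] in both its limit and its rate, and it replaces worst-case optimality over graphs by optimality on the given graph.

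Two questions remain open. One is whether $R\sqrt\kappa=O(s)$ always holds, which would express the rate through distances alone. The other is the optimal rate on a given graph when every message is limited to a single matrix.
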